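# Kernel Machines for Interval-Censored Data under Unknown Monitoring: Learnable Functionals and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

With current status data, and more generally with $k$ inspections per subject, the failure time is never observed. Methods that model only a regression target usually weight by the inspection density, which may depend on the covariates and is seldom known. We determine what can be learned without it. We assume that the failure time has a bounded density on a bounded interval, that the inspection density is bounded away from zero and infinity, and that only the target is smooth in the covariates. We prove that a continuous real functional of the conditional failure time distribution is uniformly learnable if and only if its *order* is at most $k$. The order is the number $j$ of values of the distribution function that a linear inequality needs in order to compare the functional with almost any given level. Quantiles have order one, the median residual life has order two, and the mean has infinite order. For a regular functional of order $j\le k$, and a target in a Sobolev ball of integer smoothness $s>d/2$ in dimension $d$, the minimax rate is $n^{-1/(j+2+d/s)}$. A sequence of kernel ridge regressions attains it. For regular functionals and for the mean, we also find the rate as a function of the uniform errors of two working models. When $j>k$, nothing improves on the better of the plug-in and doubly robust rates. When $j\le k$, both can be beaten.

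## 1 Introduction

This paper asks which features of a failure time distribution can be regressed on covariates, from interval-censored data, without modelling the rest of that distribution or the censoring mechanism. We answer the question for all continuous real functionals, and construct kernel machines that attain the minimax rates for the regular ones.

In case $k$ interval censoring, a subject is inspected $k$ times, and each inspection records whether the failure has already occurred. The case $k=1$ is current status data. In a serological survey, for example, blood is drawn once and the age at infection is known only to be above or below the age at sampling. The inspection times often depend on characteristics of the subject in ways that the analyst does not control.

Without covariates, the distribution function at a point can be estimated at the rate $n^{-1/3}$ from one inspection (Groeneboom and Wellner, 1992). The rate is $(n\log n)^{-1/3}$ for two inspections that may be arbitrarily close (Birgé, 1999); see also Polyanskiy and Wu (2019). With covariates, one approach assumes that the entire conditional distribution function is smooth (Plancade, 2013; Wu and Zhou, 2026). Another relies on a model for the inspection density (van der Laan and Robins, 1998; van der Vaart and van der Laan, 2006).

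Travis-Lumer and Goldberg (2015) brought the second approach to kernel machines. They estimated the conditional mean from current status data with an inverse probability weighted quadratic loss. Their theory treats a density that is known, or unknown and free of the covariates. They left open other functionals, for which their loss may not be convex, as well as interval censoring and doubly robust kernel machines.

We show that these three questions are governed by one integer, the order $j$ of the functional. Suppose that the failure time density is bounded, and that the inspection density is known up to a factor $e^{\pm\varepsilon}$ for a fixed $\varepsilon>0$. Then a continuous functional is uniformly learnable exactly when $j\le k$. Under a regularity condition, the minimax rate is $n^{-1/(j+2)}$ for a constant target and $n^{-1/(j+2+d/s)}$ for a Sobolev ball. With a known density, the exponent does not depend on $j$.

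For instance, consider the probability of failing between two given times, and suppose it is known not to depend on the covariates. It is not learnable from one inspection. With two or more inspections its rate is $n^{-1/4}$, whereas the rate for a survival probability is $n^{-1/3}$. The conditional mean is not learnable from any fixed number of inspections.

Several earlier ideas enter this work. Robins and Ritov (1997) showed that a mean with missing data cannot be estimated uniformly without the selection probabilities, and our lower bounds use their device of letting the nuisance functions oscillate in the covariates. The link between convex level sets and identification functions comes from the theory of elicitation (Lambert et al., 2008; Steinwart et al., 2014). Taggart et al. (2026) showed that quantiles, but not the mean, remain elicitable under right censoring at a fixed horizon. We describe working models only by their errors, following Balakrishnan et al. (2023). In that framework doubly robust estimation is optimal for average treatment effects (Jin and Syrgkanis, 2024), and can be improved in partially linear models with independent non-Gaussian treatment noise (Jin et al., 2025).

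Our contributions are the classification by order, minimax rates that are sharp up to constants in the sample size and in both working model errors, and a convex algorithm that attains them. To our knowledge, the classification and the dependence of the rate on the order are new, even for constant targets.

Section 2 gives the setting and defines the order. Section 3 constructs the kernel machine, and Section 4 states the theoretical results. Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2 Preliminaries

We observe $n$ independent copies of $O=(Z,C,\Delta)$. Here $Z\in[0,1]^d$ is the covariate vector, $C=(C_1,\dots,C_k)\in[0,1]^k$ contains the inspection times, and $\Delta_l=\mathbf 1\{T\le C_l\}$ for a failure time $T\in[0,1]$. Times recorded in increasing order may be relabelled at random. Given $Z=z$, let $F_z$ be the distribution function of $T$ and $g(\cdot|z)$ the density of $C$.

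Fix $0\le a<1<b<\infty$. Let $\mathcal F$ be the set of distribution functions on $[0,1]$ with a density between $a$ and $b$. It is convex, and compact in the supremum norm. We assume:

- **(A1)** $T$ and $C$ are independent given $Z$.
- **(A2)** $F_z\in\mathcal F$ for every $z$.
- **(A3)** $|\log(g/g_0)|\le\varepsilon$, where $0\le\varepsilon\le\bar\varepsilon$ and $g_0$ is a known conditional density with $\kappa\le g_0\le1/\kappa$.

The constants $\kappa>0$ and $\bar\varepsilon<\infty$ are fixed. If $\varepsilon=0$, the density is known. If $g_0\equiv1$ and $\varepsilon$ is fixed, only upper and lower bounds on it are known. A small $\varepsilon$ describes a density estimate from an independent sample.

Let $\theta:\mathcal F\to\mathbb R$ be continuous and nonconstant, with range $I$. The target is
$$f^*(z)=\theta(F_z).$$
Apart from the restrictions placed on $f^*$, the maps $z\mapsto F_z$ and $z\mapsto g(\cdot|z)$ are only assumed measurable.

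**Definition 1.** A *$j$-point function* has the form $V(F)=u+\sum_{i=1}^jw_iF(t_i)$. It *identifies* the level $r$ if $\operatorname{sign}V(F)=\operatorname{sign}(r-\theta(F))$ for all $F\in\mathcal F$. The *order* of $\theta$ is the smallest $j$ such that almost every $r\in I$ is identified by a $j$-point function. If there is no such $j$, the order is infinite.

**Definition 2.** A functional of finite order $j$ is *regular* if there are $j$-point functions $V_r$, $r\in I$, with bounded coefficients and Borel in $r$, and constants $0<\mu\le\bar\mu$, such that for all $F$ and $r$
$$V_r(F)=\mu_{r,F}\,\{r-\theta(F)\}\qquad\text{with }\mu\le\mu_{r,F}\le\bar\mu .$$

The following functionals are regular when $a>0$. We write $S=1-F$, and the given times are distinct points of $(0,1)$.

| Functional | $V_r(F)$ | Order |
|---|---|---|
| Survival probability $S(t_0)$ | $r-S(t_0)$ | 1 |
| Quantile at level $p\in(0,1)$ | $F(r)-p$ | 1 |
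| $F(t_2)-F(t_1)$ | $r-F(t_2)+F(t_1)$ | 2 |
| Conditional survival $S(t_2)/S(t_1)$ | $rS(t_1)-S(t_2)$ | 2 |
| Median residual life at $t_0$ | $S(t_0)/2-S(t_0+r)$ | 2 |
| Expected number of dates $t_1,\dots,t_j$ survived | $r-\sum_iS(t_i)$ | $j$ |

The mean $\int_0^1S$ has infinite order. These orders are exact because an affine identifying function is unique up to a factor (Appendix B.2).

For a class $\mathcal G$ of targets, define the minimax risk
$$R_n(\mathcal G,\varepsilon)=\inf_{\hat f}\sup_P\big(E_P\|\hat f-f^*\|^2\big)^{1/2}.$$
The norm is that of $L^2(P_Z)$. The supremum is over laws that satisfy (A1)–(A3), with $Z$ uniform and $f^*\in\mathcal G$.

Let $\mathcal G_0$ be the class of constants. For an integer $s>d/2$ and $\nu=d/s$, let $\mathcal G_\nu$ be a ball in the $L^2$ Sobolev space of order $s$, of fixed radius at least $1+\max|\theta|$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\theta,a,b,k,\kappa,\bar\varepsilon$ and the class. They do not depend on $n$, $\varepsilon$, the bandwidths, or the quantity $\zeta$ introduced below.

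## 3 Kernel Machines for Interval-Censored Data

We first construct two observable scores for a $j$-point function $V$. We then turn a family of scores into a kernel machine.

### 3.1 A Score That Tolerates a Wrong Censoring Density

For $0<x\le1/2$, let $W_{t,x}$ be the uniform density on $(t+x/2,t+x]$ if $t\le1/2$, and on $[t-x,t-x/2)$ otherwise. Choose a bandwidth $h$ and an integer $N\ge0$ with $H=2^Nh\le1/2$. Take $N=0$ if $k=1$. Define
$$U_t(c_1,c_2)=\frac1N\sum_{m=1}^N\big\{W_{t,h}(c_1)W_{t,2^mh}(c_2)+W_{t,2^mh}(c_1)W_{t,H}(c_2)\big\}.$$
Terms involving $U_t$ are omitted when $N=0$. For $j\le k$, the score is
$$\Psi=\frac1{g_0(C|Z)}\Big[\Big(u+\sum_{i=1}^jw_i\Delta_i\Big)\prod_{i=1}^jW_{t_i,H}(C_i)-\sum_{i=1}^jw_i\,U_{t_i}(C_1,C_2)(\Delta_2-\Delta_1)\Big].\tag{1}$$

The first term uses subjects who were inspected near all $j$ points. To first order, an error in $g_0$ multiplies its expectation by a positive number, which leaves the root unchanged. For $j=k=1$ this is the principle of the smoothed maximum score method (Horowitz, 1992).

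The second term reduces the smoothing bias from $H$ to $h$. It involves only short increments of $F_z$, so it is little affected by an error in $g_0$. The averaging over scales follows an idea of Birgé (1999).

### 3.2 A Doubly Robust Score

Suppose that we also have a known working model $\tilde F_z\in\mathcal F$ such that

- **(A4)** $\|F_z-\tilde F_z\|_\infty\le\zeta$ for every $z$, where $0\le\zeta\le1$.

This is no restriction when $\zeta=1$. Put $\tilde\Delta_l=\Delta_l-\tilde F_Z(C_l)$. For any finite $j$, define
$$\tilde\Psi=V(\tilde F_Z)+\frac1{g_0(C|Z)}\sum_{i=1}^jw_i\big[W_{t_i,H}(C_1)\tilde\Delta_1-U_{t_i}(C_1,C_2)(\tilde\Delta_2-\tilde\Delta_1)\big].\tag{2}$$

**Lemma 1.** *Assume (A1)–(A3). The following bounds are uniform in $z$ and in $j$-point functions with bounded coefficients.*

*(i) If $j\le k$, there is a number $\bar q\in[e^{-\varepsilon},e^{\varepsilon}]$, depending on $z$ and $V$, such that*
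$$E[\Psi|Z=z]=\bar q\,V(F_z)+O(h+\varepsilon H),\qquad E[\Psi^2|Z=z]\lesssim H^{-j}+\frac1{(N+1)h}.$$

*(ii) Under (A4),*
$$E[\tilde\Psi|Z=z]=V(F_z)+O(h+\varepsilon\zeta),\qquad E[\tilde\Psi^2|Z=z]\lesssim\frac1{(N+1)h}.$$

### 3.3 The Kernel Machine

Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $K$ on $[0,1]^d$. Let $\Psi_r$, $r\in I$, be scores, such as (1) or (2) with $V=V_r$. Write $[x]$ for the point of $I$ nearest to $x$.

Fix $\lambda,\eta>0$ and start from $f_1=0$. For $i=1,\dots,n$, set
$$r_i=[f_i(Z_i)],\qquad Y_i=r_i-\eta\Psi_{r_i}(O_i),$$
$$f_{i+1}=\operatorname*{argmin}_{f\in\mathcal H}\ n^2\lambda\|f\|_{\mathcal H}^2+\sum_{l=1}^i l\,\{Y_l-f(Z_l)\}^2.\tag{3}$$
The decision function is
$$\hat f=\frac2{n(n+1)}\sum_{i=1}^n i\,[f_i].$$

Every step is a ridge regression, although the score need not be the derivative of a convex loss. The recursion is a weighted form of the online Newton step (Hazan et al., 2007; Calandriello et al., 2017). For the mean, the choice $\Psi_r=r-(1-\Delta_1)/g_0(C|Z)$ and $\eta=1$ gives the responses used by Travis-Lumer and Goldberg (2015). Appendix A describes the computation.

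## 4 Theoretical Results

### 4.1 Which Functionals Can Be Learned

Our first result needs no assumption on the functional beyond continuity.

**Theorem 1.** *Let $\theta:\mathcal F\to\mathbb R$ be continuous and nonconstant, of order $j\le\infty$. Fix $\varepsilon\in(0,\bar\varepsilon]$.*

*(i) If $j\le k$, then $R_n(\mathcal G,\varepsilon)\to0$ for every equicontinuous class $\mathcal G$.*

*(ii) If $j>k$, then $R_n(\mathcal G_0,\varepsilon)\gtrsim\varepsilon$ for every $n$.*

For current status data the condition has a simple meaning. For almost every $r$, the equation $\theta(F)=r$ must say that the graph of $F$ passes through a prescribed point. The $\Lambda$-quantiles of risk theory are defined by a crossing condition of this kind; see Bellini and Peri (2022) for their axiomatization.

With uncensored data, a functional that cannot be elicited alone can often be recovered from a few others, as the variance is from two moments (Frongillo and Kash, 2021). This remedy is not available for the mean in our setting.

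**Theorem 2.** *Let $\Theta:\mathcal F\to\mathbb R^D$ be continuous, and suppose that the mean is a function of $\Theta$. Fix any $k$ and $\varepsilon>0$. Under (A1)–(A3) with $Z$ uniform, there is no uniformly consistent estimator of $\Theta(F_z)$, even if this vector is known not to depend on $z$.*

### 4.2 Case I – A Working Model for the Censoring Density

We begin with an oracle inequality that holds for every covariate distribution. Let $K_z=K(\cdot,z)$ and $\Sigma=E[K_Z\otimes K_Z]$. The effective dimension and the approximation error are
$$\mathcal N(\lambda)=\operatorname{tr}\{\Sigma(\Sigma+\lambda)^{-1}\},\qquad\mathcal A(\lambda)=\inf_{f\in\mathcal H}\big\{\lambda\|f\|_{\mathcal H}^2+\|f-f^*\|^2\big\}.$$

**Theorem 3.** *Suppose that for all $r\in I$ and all $z$,*
$$E[\Psi_r|Z=z]=\mu_r(z)\{r-f^*(z)\}+\beta_r(z),\qquad E[\Psi_r^2|Z=z]\le\sigma^2,$$
*where $0<\mu_-\le\mu_r(z)\le\mu_+$ and $|\beta_r(z)|\le B$. Take $\eta=2/\mu_-$. Then, with a constant that depends only on $\mu_\pm$,*
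$$E\|\hat f-f^*\|^2\lesssim\mathcal A(\lambda)+B^2+\frac{\sigma^2\mathcal N(\lambda)}n.$$

By Lemma 1, the theorem applies to every regular functional. For example, take $a>0$ and a conditional quantile that lies in a $D$-dimensional space $\mathcal H$, with $D\le n/8$. Score (1) with $N=0$, $h=(D/n)^{1/3}$ and a small enough $\lambda$ gives error $O((D/n)^{1/3})$. This is a polynomial-time estimator for the binary response model of Manski (1985), when one regressor plays the role of $C$ under (A1)–(A3).

To state the minimax rates, put
$$\Lambda_n(\varepsilon)=\begin{cases}1,&k=1,\\ \log\big(2+\min\{n,1/\varepsilon\}\big),&k\ge2,\end{cases}\qquad\rho_n(\varepsilon)=\{n\Lambda_n(\varepsilon)\}^{-1/(3+\nu)}.$$

**Theorem 4.** *Let $\nu=0$ or $\nu=d/s$. Uniformly in $n\ge1$ and $0\le\varepsilon\le\bar\varepsilon$,*
$$R_n(\mathcal G_\nu,\varepsilon)\asymp\begin{cases}\rho_n(\varepsilon)+(\varepsilon^j/n)^{1/(j+2+\nu)},&\theta\text{ regular of order }j\le k,\\[2pt] \rho_n(0)+\varepsilon,&\theta\text{ regular of order }j>k,\\[2pt] n^{-1/(2+\nu)}+\varepsilon,&\theta\text{ the mean.}\end{cases}$$
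*The kernel machine (3) attains these rates. The first two lower bounds hold for every continuous functional of the stated finite order, whether or not it is regular.*

For fixed $\varepsilon>0$ and $j\le k$, the rate is $n^{-1/(j+2+\nu)}$. Additional inspections beyond $j$ do not improve it. For $j=1$ and $k\ge2$, the logarithmic gain available with a known density disappears.

The theorem also says how accurate $g_0$ must be. Up to logarithms, a regular functional of order $j\le k$ can be learned at the known-density rate exactly when
$$\varepsilon\lesssim n^{-(j-1)/\{j(3+\nu)\}}.$$
For a constant median residual life, the threshold is $n^{-1/6}$ with two inspections. With one inspection it is $n^{-1/3}$.

### 4.3 Case II – Working Models for Both Distributions

Let $R_n(\mathcal G_\nu,\varepsilon,\zeta)$ be the minimax risk when (A4) also holds, maximized over the working model $\tilde F$ given to the statistician.

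**Theorem 5.** *Let $\theta$ be a regular functional of finite order, or the mean. Uniformly in $n\ge1$, $0\le\varepsilon\le\bar\varepsilon$ and $0\le\zeta\le1$,*
$$R_n(\mathcal G_\nu,\varepsilon,\zeta)\asymp\min\big\{\zeta,\ \ R_n(\mathcal G_\nu,0)+\varepsilon\zeta,\ \ R_n(\mathcal G_\nu,\varepsilon)\big\}.$$

The first term is attained by the plug-in estimator $\theta(\tilde F_z)$, and the second by a doubly robust kernel machine. If the order exceeds $k$, the third term is redundant. If the order is at most $k$, the third term can be much smaller than the other two. In particular, it tends to zero when both working models have fixed positive errors.

## 5 Concluding Remarks

The order of a functional determines how many inspections are needed to learn it under unknown monitoring. For regular functionals, it also determines the rate and whether the doubly robust rate can be improved.

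Our lower bounds use the freedom of the nuisance functions to vary arbitrarily with the covariates. They therefore do not conflict with consistency results that assume covariate-free monitoring or a smooth conditional distribution. We measured the errors of the working models in the supremum norm, and our tuning uses $\varepsilon$ and $s$. Adaptation, weaker norms, and a full classification of vector-valued functionals remain open.

## Appendix

### A Computation of the Decision Function

The solution of (3) is $f_{i+1}=\sum_{l\le i}\alpha_lK_{Z_l}$, where
$$\alpha=\big\{\mathbf K_i+n^2\lambda\operatorname{diag}(1,1/2,\dots,1/i)\big\}^{-1}(Y_1,\dots,Y_i)^\top$$
and $\mathbf K_i$ is the kernel matrix of the first $i$ observations. Each of these matrices is a leading block of the next. One Cholesky factorization therefore serves all steps, and the total cost is $O(n^3)$ arithmetic operations.

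### B Proofs

#### B.1 Proof of Lemma 1

Fix $z$, and write $F=F_z$ and $q=g/g_0$, so that $|q-1|\lesssim\varepsilon$. For a function $\varphi$ of the observation,
$$E[\varphi/g_0\,|z]=\int E[\varphi|c,z]\,q\,dc,\qquad E[\varphi^2/g_0^2\,|z]\lesssim\int E[\varphi^2|c,z]\,dc.$$

For $N\ge1$, the function $U_t$ has integral $2$ and is supported where both arguments are within $H$ of $t$. Computing its marginals gives, for bounded $\phi$,
$$\iint U_t(c_1,c_2)\{\phi(c_2)-\phi(c_1)\}=\int(W_{t,H}-W_{t,h})\,\phi.\tag{4}$$
The $N$ products of each type in $U_t$ have disjoint supports, and $\int W_{t,x}^2=2/x$. Hence
$$\iint U_t^2\,|c_2-c_1|\le\frac2{N^2}\sum_{m=1}^N\Big(\frac4h+\frac4{2^mh}\Big)\le\frac{16}{Nh}.\tag{5}$$

(i) Write $u+\sum_iw_iF(c_i)=V(F)+\sum_iw_i\{F(c_i)-F(t_i)\}$. The term $V(F)$ contributes $\bar qV(F)$, where $\bar q=\int q\prod_iW_{t_i,H}(c_i)\,dc$.

Every other term in the expectation involves an increment of $F$ over a distance at most $H$. Replacing $q$ by $1$ in these terms costs $O(\varepsilon H)$. By (4), they then add up to
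$$\sum_iw_i\int W_{t_i,h}\{F-F(t_i)\}=O(h).$$
The second moment bound follows from (5) and $E[(\Delta_2-\Delta_1)^2|c,z]\le b|c_2-c_1|$.

(ii) Since $|F-\tilde F_z|\le\zeta$, replacing $q$ by $1$ costs $O(\varepsilon\zeta)$. By (4), the expectation is then
$$V(\tilde F_z)+\sum_iw_i\int W_{t_i,h}(F-\tilde F_z)=V(F)+O(h).$$
For the second moment use (5), the bound $E[(\tilde\Delta_2-\tilde\Delta_1)^2|c,z]\lesssim|c_2-c_1|$, and $H\ge(N+1)h$. ∎

#### B.2 Three Lemmas for the Lower Bounds

In all lower bounds we may assume $\varepsilon\le1$, and that estimators take values in a bounded set. Take $\zeta=1$ when (A4) is not imposed.

Let $X$ be the space of Lipschitz functions on $[0,1]$ that vanish at $0$ and $1$, normed by the Lipschitz constant. Call $F\in\mathcal F$ *interior* if its density lies in $[a+2\omega,b-2\omega]$ for some $\omega>0$. Interior points are dense in $\mathcal F$, as one sees by mixing with the uniform distribution.

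The first lemma is the device of Robins and Ritov (1997).

**Lemma 2.** *For $m=1,\dots,M$, let $(F_{m,z},g_m(\cdot|z))$ satisfy the model assumptions, with $\theta(F_{m,z})=f(z)$ for all $m$. Let $\pi(z)$ be a measurable probability vector. Let $\bar P$ be the law of $O$ when $Z$ is uniform and the index $m$ is drawn from $\pi(Z)$. For a bounded loss, the risk of an estimator under $\bar P^n$ is at most its supremum over laws in the model with target $f$.*

*Proof.* Partition the covariate space into $L$ cells of equal volume, and attach an independent uniform variable to each cell. Select $m(z)$ by applying the quantile function of $\pi(z)$ to the variable of the cell containing $z$. Every realization defines a law in the model with target $f$.

If $Z_1,\dots,Z_n$ lie in different cells, their indices are conditionally independent with laws $\pi(Z_i)$. The average law of the sample is thus within $n^2/L$ of $\bar P^n$ in total variation. Let $L\to\infty$. ∎

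For $c\in[0,1]^k$ with distinct coordinates, let $c_{(1)}<\dots<c_{(k)}$ be their ordered values, and put $c_{(0)}=0$ and $c_{(k+1)}=1$. For $\phi\in X$, define
$$J_c(\phi)=\sum_{l=0}^k\frac{\{\phi(c_{(l+1)})-\phi(c_{(l)})\}^2}{c_{(l+1)}-c_{(l)}}.$$
This depends only on the values of $\phi$ at the inspections, and is at most $\operatorname{Lip}(\phi)^2$.

**Lemma 3.** *Let $F_0$ be interior with margin $\omega$, let $r=\theta(F_0)$, and take $\tilde F_z\equiv F_0$. Let $\psi,\phi_1,\dots,\phi_M\in X$ have Lipschitz constants at most $\omega$ and supremum norms at most $\zeta$. Suppose that, for some $0<\delta\le1$,*
$$\theta(F_0+\psi)\ge r+\delta,\qquad\theta(F_0\pm\phi_m)=r\quad\text{for all }m.$$
*For measurable $\gamma_m:[0,1]^k\to[-\varepsilon/4,\varepsilon/4]$, put*
$$e_c=\psi-\frac1M\sum_m\gamma_m(c)\phi_m,\qquad J=\int J_c(e_c)\,dc.$$
*If $n\delta^\nu J\lesssim1$, then the minimax risk over $\mathcal G_\nu$ is $\gtrsim\delta$.*

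*Proof.* For fixed $z$ and $x\in[0,1]$, we compare two conditional laws of $(C,\Delta)$. The first uses the pair $(F_0+x\psi,g_0)$.

The second is a mixture over $m$ and $\xi=\pm1$. Put $v_{m,\xi}=\int g_0(1+\xi x\gamma_m)\,dc$. With probability $v_{m,\xi}/(2M)$, use the pair
$$\big(F_0+\xi\phi_m,\ \ g_0(1+\xi x\gamma_m)/v_{m,\xi}\big).$$
The probabilities add to one. Each pair has $\theta=r$ and satisfies (A2)–(A4), since $\log\{(1+\varepsilon/4)/(1-\varepsilon/4)\}\le\varepsilon$.

Summing over $\xi$ shows that $C$ has density $g_0$ under the mixture. Given $C=c$, the probabilities of the $k+1$ intervals are the increments of
$$F_0+\frac xM\sum_m\gamma_m(c)\phi_m=F_0+x\psi-xe_c.\tag{6}$$
The density of $F_0+x\psi$ is at least $\omega$. The $\chi^2$ divergence of the mixture from the first law, and hence its Kullback–Leibler divergence, is therefore at most $J/(\kappa\omega)$.

Suppose $\nu>0$. Divide $[0,1]^d$ into cubes $Q$ of side $1/\lceil\delta^{-1/s}\rceil$. Let $\varphi_Q$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have compact support inside $Q$, and multiplied by $\alpha\delta$. For a small constant $\alpha$, all the functions
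$$f_\sigma=r+\sum_Q\sigma_Q\varphi_Q,\qquad\sigma_Q\in\{0,1\},$$
belong to $\mathcal G_\nu$. Also $\sum_Q\|\varphi_Q\|^2\asymp\delta^2$. For $\nu=0$, use one cube and $\varphi_Q\equiv\delta$.

For $z\in Q$, let $x(z)$ be the smallest $x\ge0$ with $\theta(F_0+x\psi)=r+\varphi_Q(z)$. It lies in $[0,1]$ by continuity. With this value of $x$, use the first law on $Q$ if $\sigma_Q=1$, and the mixture if $\sigma_Q=0$. The target is $f_\sigma$, and Lemma 2 permits these mixtures in a lower bound.

Each cube has volume at most $\delta^\nu$. Changing one $\sigma_Q$ therefore gives a sample divergence at most $n\delta^\nu J/(\kappa\omega)\lesssim1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\sigma$ errs on a fixed positive fraction of the coordinates on average. Each error costs at least $\|\varphi_Q\|^2/4$ in squared norm, which proves the claim. ∎

The separation argument in the next lemma follows Steinwart et al. (2014).

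**Lemma 4.** *Suppose that $\theta$ is continuous and has convex level sets. Then $\theta$ is monotone on every segment of $\mathcal F$. For almost every $r\in I$, there are an interior $F_0$ with $\theta(F_0)=r$, a function $\psi_0\in X$, a linear functional $\ell$ on $X$ with $\ell(\psi_0)=1$, and $\alpha_0\in(0,1]$, such that:*

*(a) $\operatorname{sign}\{\theta(F)-r\}=\operatorname{sign}\ell(F-F_0)$ for all $F\in\mathcal F$;*

*(b) $\theta(F_0+x\psi_0)\ge r+\alpha_0x$ for all small $x>0$;*

*(c) $\ell(\phi_n)\to0$ whenever $\phi_n\to0$ uniformly with bounded Lipschitz constants.*

*Proof.* A continuous function on an interval whose level sets are intervals is monotone. This gives the first assertion. It follows that all strict and weak sublevel and superlevel sets of $\theta$ are convex.

The interior of $I$ is a countable union of intervals $(\theta(F_-),\theta(F_+))$ with $F_\pm$ interior. Fix one such pair, and put
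$$\psi_0=F_+-F_-,\qquad x(r)=\min\{x\ge0:\theta(F_-+x\psi_0)=r\}.$$
The increasing function $x(r)$ has a finite derivative at almost every $r$. Fix such an $r$ and let $F_0=F_-+x(r)\psi_0$. The finite derivative gives (b). Minimality gives $\theta(F_0-x\psi_0)<r$ for small $x>0$.

The sets $\{F-F_0:\theta(F)\le r\}$ and $\{F-F_0:\theta(F)>r\}$ are disjoint convex subsets of $X$. The second has $F_+-F_0$ as an interior point. By the Hahn–Banach theorem, a nonzero continuous linear functional $\ell$ separates them.

Zero belongs to the first set and to the closure of the second. We may therefore take $\ell\le0$ on the first and $\ell\ge0$ on the second. Then $\ell(F_+-F_0)>0$, and we normalize so that $\ell(\psi_0)=1$. In particular, $\ell(F-F_0)>0$ implies $\theta(F)>r$.

Next suppose that $\ell(F-F_0)=-y<0$ and $\theta(F)\ge r$. For small $x>0$, the function
$$F'=F_0-x(F-F_0)-\tfrac12xy\,\psi_0$$
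belongs to $\mathcal F$. It has $\ell(F'-F_0)>0$, so $\theta(F')>r$. By convexity, $\theta\ge r$ at
$$\frac{xF+F'}{1+x}=F_0-\frac{xy}{2(1+x)}\psi_0,$$
a contradiction. Finally, if $\ell(F-F_0)=0$, then mixing $F$ with $F_\pm$ and using continuity gives $\theta(F)=r$. This proves (a).

For (c), fix a small $x>0$. For every small $y>0$, the functions $F_0+x\phi_n\pm y\psi_0$ lie in $\mathcal F$ and converge uniformly to $F_0\pm y\psi_0$. Continuity and (a) give $x|\ell(\phi_n)|<y$ for all large $n$. ∎

We record the consequences for the order. Call $t\in(0,1)$ *essential* if every neighborhood of $t$ contains the support of some $\phi\in X$ with $\ell(\phi)\ne0$.

Suppose that there are finitely many essential points $t_i$, and that $\phi\in X$ vanishes at all of them. The function $\operatorname{sign}(\phi)(|\phi|-1/n)_+$ has compact support in $(0,1)\setminus\{t_i\}$. A partition of unity shows that $\ell$ annihilates it, and (c) then gives $\ell(\phi)=0$. Consequently,
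$$\ell(\phi)=\sum_iw_i\phi(t_i),\qquad w_i\ne0,\tag{7}$$
and $-\ell(F-F_0)$ identifies $r$ using only these points.

Conversely, if an affine function $V$ identifies $r$, then (a) shows that its linear part has the same kernel as $\ell$. The two are therefore proportional.

A functional of finite order has convex level sets. Otherwise an identified level would separate two points of one level set from a mixture of them, which is impossible for an affine $V$. We conclude:

- If $\theta$ has finite order $j$, some level in Lemma 4 has the form (7) with exactly $j$ points.
- If $\theta$ has convex level sets and order greater than $k$, some level in Lemma 4 has at least $k+1$ essential points.

#### B.3 Proof of Theorem 1

(i) Fix $\delta>0$. Choose levels $r_1<\dots<r_L$, identified by $j$-point functions $V_l$, that cut $I$ into pieces of length at most $\delta$. By compactness, there is $v>0$ such that $|V_l(F)|\ge v$ whenever $|\theta(F)-r_l|\ge\delta$. Form the scores (1) with $N=0$, and with $h$ so small that the remainders in Lemma 1 are at most $e^{-\varepsilon}v/2$.

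Partition the covariate space into finitely many cubes $Q$ on which every member of $\mathcal G$ oscillates by at most $\delta$. Pick $z_Q\in Q$. If $|r_l-f^*(z_Q)|\ge2\delta$, then the expectation of the $l$th score times $\mathbf 1\{Z\in Q\}$ has the sign of $r_l-f^*(z_Q)$. Its modulus is at least $e^{-\varepsilon}v|Q|/2$. By Chebyshev's inequality, all the corresponding sample averages have the correct signs with probability tending to one, uniformly over the model.

On $Q$, report the largest $r_l$ whose average is negative, or $\min I$ if there is none. When the signs are correct, the error is at most $4\delta$. Since $I$ is bounded and $\delta$ is arbitrary, the risk tends to zero.

(ii) Suppose first that $\theta(F_1)=\theta(F_2)\ne\theta(\bar F)$ for a mixture $\bar F$ of $F_1$ and $F_2$. With $g=g_0$, mixing these two distributions as in Lemma 2 gives the same observed law as using $\bar F$. The risk is then at least $|\theta(F_1)-\theta(\bar F)|/2\gtrsim\varepsilon$.

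Otherwise the level sets are convex, and some level in Lemma 4 has $k+1$ essential points. Choose $\chi_0,\dots,\chi_k\in X$ with disjoint supports and $\ell(\chi_m)=1$. For every $c$, one of these supports contains no inspection. Let $m(c)$ be the first such index. For a small constant $\alpha$, put
$$\phi_m=\alpha\zeta(\psi_0-\chi_m),\qquad\gamma_m(c)=\frac\varepsilon4\mathbf 1\{m(c)=m\},\qquad\psi=\frac{\alpha\varepsilon\zeta}{4(k+1)}\psi_0.$$
Then $\ell(\phi_m)=0$, so $\theta(F_0\pm\phi_m)=r$. The function $e_c$ is a multiple of $\chi_{m(c)}$, so $J=0$. Lemmas 3 and 4(b) give
$$R_n(\mathcal G_\nu,\varepsilon,\zeta)\gtrsim\varepsilon\zeta.\tag{8}$$
Take $\nu=0$ and $\zeta=1$. ∎

#### B.4 Proof of Theorem 2

Lemma 2 applies equally to vector-valued functionals. If some level set of $\Theta$ is not convex, we argue as in B.3. Assume therefore that all level sets are convex.

Let $L=kD+1$. Choose nonzero, nonnegative $\chi_1,\dots,\chi_L\in X$ with disjoint supports, and let $Y$ be their span. Restrict $\Theta$ to a small closed cube of interior points in $F_{\rm unif}+Y$, where $F_{\rm unif}$ is the uniform distribution function.

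A continuous map from an $L$-dimensional cube to $\mathbb R^D$ has a fiber of topological dimension at least $L-D$ (Hurewicz and Wallman, 1941, Theorem VI 7). Here that fiber is convex. Let $F_0$ be in its relative interior, and let $Y_0\subset Y$ be the direction space of its affine hull. Then $\dim(Y/Y_0)\le D$.

Start with the index set $A=\{1,\dots,L\}$. Delete at most $k$ indices whenever doing so lowers the rank of $\{\chi_i:i\in A\}$ in $Y/Y_0$. At most $D$ deletions can occur. The process therefore stops at a nonempty $A$ whose rank survives every deletion of at most $k$ indices.

Fix $i_0\in A$. For each index set $B$ with $|B|\le k$, there is then $\phi_B\in Y_0$ such that
$$\chi_{i_0}-\phi_B\in\operatorname{span}\{\chi_i:i\in A\setminus B\}.$$
Let $B(c)$ be the set of indices whose supports contain an inspection. Then $\phi_{B(c)}=\chi_{i_0}$ at all inspections.

Let $M$ be the number of sets $B$, and take $\alpha$ small. Form the mixture in the proof of Lemma 3 with $x=1$, the functions $\alpha\phi_B$, and $\gamma_B=(\varepsilon/4)\mathbf 1\{B(c)=B\}$. All its components have $\Theta=\Theta(F_0)$. By (6), its observed law is that of $F_0+\alpha\varepsilon\chi_{i_0}/(4M)$ with density $g_0$. This distribution has a smaller mean than $F_0$, and hence a different value of $\Theta$. Lemma 2 completes the proof. ∎

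#### B.5 Proof of Theorem 3

Let $A_i=n^2\lambda\,\mathrm{Id}+\sum_{l\le i}l\,K_{Z_l}\otimes K_{Z_l}$. The normal equations of (3) give
$$f_{i+1}=f_i-i\{f_i(Z_i)-Y_i\}A_i^{-1}K_{Z_i}.$$
Fix $f\in\mathcal H$, and define
$$\Phi_i=\langle f_{i+1}-f,A_i(f_{i+1}-f)\rangle,\qquad v_i=i\langle K_{Z_i},A_i^{-1}K_{Z_i}\rangle\in[0,1].$$
Note that $\Phi_0=n^2\lambda\|f\|_{\mathcal H}^2$. At step $i$, abbreviate
$$e=r_i-f^*(Z_i),\quad y=f^*(Z_i)-f(Z_i),\quad o=f_i(Z_i)-r_i,\quad\Psi=\Psi_{r_i}(O_i).$$
Since $f^*(Z_i)\in I$, we have $oe\ge0$. Using $f_i(Z_i)-Y_i=o+\eta\Psi$ and expanding the square,
$$\frac{\Phi_i-\Phi_{i-1}}i=(e+y)^2-2\eta\Psi(e+y)+v_i\eta^2\Psi^2-(1-v_i)(o^2+2\eta o\Psi).$$

Condition on $O_1,\dots,O_{i-1}$ and $Z_i$. Only $\Psi$ remains random, and its mean is $\mu_{r_i}(Z_i)e+\beta_{r_i}(Z_i)$. Because $oe\ge0$, the last term, with its sign, has expectation at most $\eta^2B^2$. The third has expectation at most $v_i\eta^2\sigma^2$.

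Since $\eta\mu_-=2$, the first two terms have expectation at most
$$-3e^2+(2+2\eta\mu_+)|e||y|+y^2+2\eta B(|e|+|y|)\le-e^2+O(y^2+B^2).$$
Now $f_i$ is independent of $Z_i$. Multiplying by $i$, summing, and using $\Phi_n\ge0$, we obtain
$$\sum_{i=1}^ni\,E\|[f_i]-f^*\|^2\lesssim n^2\big\{\lambda\|f\|_{\mathcal H}^2+\|f-f^*\|^2+B^2\big\}+\sigma^2\sum_{i=1}^ni\,Ev_i.\tag{9}$$

To bound $Ev_i$, let $m=\lceil i/2\rceil$, and let $\hat\Sigma$ be the average of $K_{Z_l}\otimes K_{Z_l}$ over the $m$ indices $i/2<l\le i$. Then $A_i\succeq(im/2)(\hat\Sigma+\lambda)$. These $m$ covariates are exchangeable, and $\Sigma\mapsto\operatorname{tr}\{\Sigma(\Sigma+\lambda)^{-1}\}$ is concave. Hence
$$Ev_i\le\frac2mE\operatorname{tr}\{\hat\Sigma(\hat\Sigma+\lambda)^{-1}\}\le\frac{4\mathcal N(\lambda)}i.$$
Substitute this in (9), divide by $n(n+1)/2$, use convexity of the squared norm, and take the infimum over $f$. ∎

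#### B.6 Proofs of Theorems 4 and 5

Write $\rho_n^*=(\varepsilon^j/n)^{1/(j+2+\nu)}$.

**Upper bounds.** Take $\mathcal H$ to be the constants or the Sobolev space. In the Sobolev case the eigenvalues of $\Sigma$ are $O(m^{-2s/d})$ (Edmunds and Triebel, 1996, Section 3.3). In both cases $\mathcal N(\lambda)\lesssim\lambda^{-\nu/2}$ and $\mathcal A(\lambda)\lesssim\lambda$ for $\lambda\le1$. With $\lambda=h^2$, Theorem 3 gives
$$E\|\hat f-f^*\|^2\lesssim h^2+B^2+\frac{\sigma^2h^{-\nu}}n.\tag{10}$$
If a choice below gives $h>1/2$, the desired bound is immediate because $I$ is bounded.

For a regular functional with $j\le k$, use (1) with $h=\rho_n(\varepsilon)+\rho_n^*$. If $k=1$, then $B\lesssim h$ and $\sigma^2\lesssim1/h$, so (10) is $O(h^2)$.

If $k\ge2$, let $N$ be the largest integer with $2^Nh\le\min\{1/2,h/\varepsilon\}$, replaced by zero if it is negative. Then $\varepsilon H\lesssim h$ and $H^{-j}\lesssim1+(\varepsilon/h)^j$. Since $h\lesssim n^{-1/(j+2+\nu)}$,
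$$N+1\gtrsim\log\big(2+\min\{1/h,1/\varepsilon\}\big)\gtrsim\Lambda_n(\varepsilon).$$
Lemma 1 and $(N+1)h\le1$ give
$$B\lesssim h,\qquad\sigma^2\lesssim(\varepsilon/h)^j+\frac1{h\Lambda_n(\varepsilon)}.$$
By the choice of $h$, the bound (10) is again $O(h^2)$.

For a regular functional of any finite order, use (2) with $h=\rho_n(0)$ and with $N$ chosen as for $\varepsilon=0$. The same calculation gives risk $O(\rho_n(0)+\varepsilon\zeta)$.

For the mean, use
$$\Psi_r=r-\theta(\tilde F_Z)+\tilde\Delta_1/g_0(C|Z).$$
Its conditional expectation is $r-f^*(Z)+O(\varepsilon\zeta)$, and $\sigma^2\lesssim1$. Taking $h=n^{-1/(2+\nu)}$ in (10) gives risk $O(n^{-1/(2+\nu)}+\varepsilon\zeta)$.

With $\zeta=1$ and any fixed $\tilde F$, these bounds give the remaining upper bounds of Theorem 4. Finally, the plug-in estimator has error $O(\zeta)$. This is clear for the mean. For a regular functional, take $r=\theta(\tilde F_z)$ and note that
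$$\mu|r-f^*(z)|\le|V_r(F_z)-V_r(\tilde F_z)|\lesssim\zeta.$$

**Lower bounds.** Let $\theta$ be continuous of finite order $j$. Fix a level as in Lemma 4 at which (7) holds with $j$ points. Choose $H_0>0$ so that the intervals $[t_i-2H_0,t_i+2H_0]$ are disjoint and lie in $[H_0,1-H_0]$. Define the trapezoid
$$\tau_{t,H}(y)=\min\{H,(2H-|y-t|)_+\}.$$
Below, $\alpha$ is a small constant and all widths are at most $H_0\zeta$. This ensures the norm conditions of Lemma 3. We may assume $\zeta>0$, and in Steps 1 and 3 also $\varepsilon>0$.

*Step 1: the term $\rho_n^*$, for $j\le k$.* Put
$$\phi_i=\alpha(H\psi_0-\tau_{t_i,H}/w_i),\quad i=1,\dots,j,\qquad\psi=\frac{\alpha\varepsilon H}{4j}\psi_0.$$
Then $\ell(\phi_i)=0$, and Lemma 4(b) allows $\delta\asymp\varepsilon H$.

If some window $[t_i-2H,t_i+2H]$ contains no inspection, set $\gamma_i(c)=\varepsilon/4$ for the first such $i$. Set all other values of the $\gamma_i$ to zero. When a window is missed, $e_c$ is a multiple of the corresponding trapezoid, so $J_c(e_c)=0$.

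The set of $c$ that hit all $j$ windows has volume at most $(4kH)^j$, and on it $e_c=\psi$. Thus $J\lesssim(\varepsilon H)^2H^j$. With $H=H_0\min\{\zeta,\rho_n^*/\varepsilon\}$, Lemma 3 gives
$$R_n(\mathcal G_\nu,\varepsilon,\zeta)\gtrsim\min\{\varepsilon\zeta,\rho_n^*\}.\tag{11}$$

*Step 2: the term $\rho_n(0)$.* Put $\psi=\alpha\tau_{t_1,h}/w_1$, so that $\ell(\psi)=\alpha h$. The point $F_0+\alpha h\psi_0-\psi$ has level $r$. The midpoint between it and $F_0+\psi$ is $F_0+\alpha h\psi_0/2$. Lemma 4(b) and monotonicity on segments give
$$\theta(F_0+\psi)\ge r+\alpha_0\alpha h/2,$$
so we may take $\delta\asymp h$.

The first and last terms of $J_c(\psi)$ have integral $O(h^3)$. Indeed, they vanish unless an inspection is within $2h$ of $t_1$, and a nonzero term has denominator at least $H_0$. The other terms exist only for $k\ge2$. Those with denominator at most $L$ have integral bounded by a constant times
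$$\iint_{|y-y'|\le L}\frac{\{\psi(y)-\psi(y')\}^2}{|y-y'|}\lesssim h\int_0^L\min\{v,h^2/v\}\,dv\lesssim h^3\log(2+L/h).\tag{12}$$

Take $M=1$, $\phi_1=0$ and $\gamma_1=0$. Then $J\lesssim h^3$ if $k=1$, and $J\lesssim h^3\log(2+1/h)$ if $k\ge2$. With $h=H_0\min\{\zeta,\rho_n(0)\}$, Lemma 3 gives
$$R_n(\mathcal G_\nu,\varepsilon,\zeta)\gtrsim\min\{\zeta,\rho_n(0)\}.\tag{13}$$

*Step 3: the term $\rho_n(\varepsilon)$.* We claim that
$$R_n(\mathcal G_\nu,\varepsilon,\zeta)\gtrsim\min\{\varepsilon\zeta,\rho_n(\varepsilon)\}.\tag{14}$$
If $k=1$ or $\varepsilon\le1/n$, this follows from (13). Otherwise put $\alpha_1=\max\{2,4/|w_1|\}$ and
$$h=\frac{H_0}{\alpha_1}\min\{\varepsilon\zeta,\rho_n(\varepsilon)\},\qquad H=\frac{\alpha_1h}\varepsilon.$$
Then $2h\le H\le H_0\zeta$. Define $\psi$ as in Step 2, take $M=1$, and let
$$\chi=\tau_{t_1,H_0}/H_0,\qquad\phi_1=\alpha(\tau_{t_1,H}-H\chi).$$
The function $\phi_1$ vanishes at every $t_i$, so $\ell(\phi_1)=0$.

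Let $\mathcal E$ be the set of $c$ with exactly one inspection, $c_*$, in $[t_1-2H,t_1+2H]$. Put $\gamma_1(c)=\psi(c_*)/(\alpha H)$ on $\mathcal E$, and zero elsewhere. Then $|\gamma_1|\le\varepsilon/4$.

On $\mathcal E$, the function $e_c$ agrees with $\psi(c_*)\chi$ at every inspection. To see this at $c_*$, note that $\phi_1=0$ and $\chi=1$ on the support of $\psi$. At the other inspections, both $\psi$ and $\tau_{t_1,H}$ vanish. Hence $J_c(e_c)\lesssim\psi(c_*)^2$, whose integral is $O(h^3)$.

Off $\mathcal E$ we have $e_c=\psi$. There $J_c(\psi)$ vanishes unless one inspection is within $2h$ of $t_1$ and another is within $2H$ of $t_1$. This set has volume $O(hH)$. Terms with denominator at least $H$ are $O(h^2/H)$, so they contribute $O(h^3)$. The remaining terms are bounded by (12) with $L=H$. Altogether,
$$J\lesssim h^3\log(2+H/h)\lesssim h^3\Lambda_n(\varepsilon),$$
and Lemma 3 proves (14).

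*Step 4: conclusion.* For $j\le k$, adding (11), (13) and (14) gives
$$R_n(\mathcal G_\nu,\varepsilon,\zeta)\gtrsim\min\{\zeta,\ \rho_n(0)+\varepsilon\zeta,\ \rho_n(\varepsilon)+\rho_n^*\}.\tag{15}$$
When $\zeta=1$, the last entry is the smallest up to a constant. Indeed, it is bounded, and it is $O(\rho_n(0)+\varepsilon)$ for the following two reasons:

- The number $\rho_n^*$ is a weighted geometric mean of $\varepsilon$ and $n^{-1/(2+\nu)}\lesssim\rho_n(0)$.
- If $\varepsilon\le n^{-1/(3+\nu)}$, then $\rho_n(\varepsilon)\asymp\rho_n(0)$. Otherwise $\rho_n(\varepsilon)\lesssim\varepsilon$.

This proves the first line of Theorem 4, and (15) then gives Theorem 5 for $j\le k$.

For $k<j<\infty$, adding (8) and (13) gives the lower bound $\min\{\zeta,\rho_n(0)+\varepsilon\zeta\}$. This proves both theorems in that case.

For the mean, (8) also applies. In addition, use Lemma 3 with $M=1$, $\phi_1=0$, $\gamma_1=0$ and $\psi=\alpha x\psi_0$, where $x=\min\{\zeta,n^{-1/(2+\nu)}\}$. Then $\delta\asymp x$ and $J\lesssim x^2$, so the risk is $\gtrsim x$. Adding the two bounds completes the proof. ∎

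## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bellini, F. and Peri, I. (2022). An axiomatization of Λ-quantiles. arXiv:2109.02360.

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics* 8, 285–298.

Calandriello, D., Lazaric, A. and Valko, M. (2017). Second-order kernel online convex optimization with adaptive sketching. *International Conference on Machine Learning*.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* 108, 857–879.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

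Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 169–192.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Lambert, N. S., Pennock, D. M. and Shoham, Y. (2008). Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*.

Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. *Journal of Econometrics* 27, 313–333.

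Plancade, S. (2013). Adaptive estimation of the conditional cumulative distribution function from current status data. *Journal of Statistical Planning and Inference* 143.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Steinwart, I., Pasin, C., Williamson, R. and Zhang, S. (2014). Elicitation and identification of properties. *Conference on Learning Theory*.

Taggart, R. J., Loveday, N. and Louis, S. (2026). Evaluating time-to-event forecasts under fixed-horizon right-censoring. arXiv:2603.14835.

Travis-Lumer, Y. and Goldberg, Y. (2015). Kernel machines for current status data. arXiv:1505.00991.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

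van der Laan, M. J. and Robins, J. M. (1998). Locally efficient estimation with current status data and time-dependent covariates. *Journal of the American Statistical Association* 93, 693–701.

van der Vaart, A. and van der Laan, M. J. (2006). Estimating a survival distribution with current status data and high-dimensional covariates. *International Journal of Biostatistics* 2, Article 9.

Wu, Y. and Zhou, T. (2026). Convergence rates for neural-network estimation with current-status data. arXiv:2606.10119.
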